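# Consistency of the inductive Fréchet mean on the (compact) Stiefel manifold: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Vemuri state that their inductive Fréchet mean estimator is weakly consistent for a Gaussian distribution on the Stiefel manifold, supported in a ball of radius less than $\pi/(2\sqrt2)$. We give a short proof. The main step adds two instances of the law of cosines, and shows that an explicit function of the estimate decreases on average. The Fréchet function is never differentiated, and the uniqueness of its minimizer in the ball is a consequence of the proof. The argument also gives almost sure and mean square convergence, with a rate, for every distribution on the ball.

## 1. Introduction

The Fréchet mean (FM) of manifold-valued data minimizes the mean squared distance to the data. When samples arrive one at a time, it can be estimated by moving the current estimate a fraction $1/k$ of the way along the geodesic to the $k$-th sample. The main theorem of Chakraborty and Vemuri [5, Theorem 4.1] asserts that, for Gaussian samples on the Stiefel manifold, this estimator converges in probability to the location parameter.

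In nonpositive curvature, Sturm [16] deduced such a result from the convexity of the squared distance. That convexity fails on the balls allowed in [5], already on the sphere. We replace it by a single first-order inequality, Proposition 4.1.

### 1.1 Key Contributions

We give (i) a proof of [5, Theorem 4.1] on its full range of radii, for both the embedded and the canonical metric, using only textbook geometry and supermartingale convergence; and (ii) by the same argument, strong consistency and a rate for arbitrary distributions on the ball.

The proof in [5] passes to $SO(n)$, then to a product of $n(n-1)/2$ copies of $\mathbf S^{n-1}$, and then quotes a consistency theorem for spheres. The diffeomorphism used in the second passage cannot exist for $n\ge3$, since the dimensions differ. We use no result of [5].

The theorem can also be approached through general results. Under a curvature bound $\kappa$, the analyses based on convexity [4, 11] cover balls of radius less than $\pi/(4\sqrt\kappa)$, which is too small here. Three works reach $\pi/(2\sqrt\kappa)$.

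* Arnaudon, Dombry, Phan and Yang [2, Theorem 2.3] give the simplest earlier proof we know. They track the Fréchet function $F$ along the recursion, and need both quadratic growth of $F$ and the bound $\|\nabla F\|^2\ge C(F-\min F)$. These come, by compactness, from the proof of Afsari's uniqueness theorem [1]. That proof shows that the Hessian of $F$ is positive at every critical point, and then counts critical points by the Poincaré–Hopf theorem.
* Yokota [18] proves a law of large numbers in CAT(1) spaces. It builds on his theory of barycenters [17], which rests on Kendall's convex function of two variables [10].
* Boukhateb, Brunel and Stromme [3] obtain $1/N$ rates for iterated barycenters in CAT($\kappa$) spaces. As their introduction describes it, the analysis uses a weighted distance and a stability theorem for geodesics. Their setting is more general than ours and their rates are sharper. Related variance inequalities appear in [14].

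The proof below needs no prior uniqueness theorem, no growth or gradient inequality for $F$, no convex function of two variables, and no stability estimate for geodesics. The only property of the mean $m$ that it uses is $F(x)\ge F(m)$.

Several ingredients are borrowed. Our function $V$ is, up to a constant, the quotient introduced by Jäger and Kaul [9] for harmonic maps, with one argument fixed. Kendall's function is a modification of it. The weighted distance of [3] may be closely related, and we claim no priority for the weighting. The one-step recursion follows [16], the supermartingale device is that of Robbins and Siegmund [12], and locating a mean by symmetry is standard (see, e.g., [13]). Our contribution is the direct derivation in Proposition 4.1 and the short proof that results.

Section 2 collects the geometry and Section 3 treats the Gaussian distribution. Section 4 proves the theorem. Section 5, which is not part of the proof, explains why the recursion must be read with Riemannian geodesics. Section 6 concludes.

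## 2. Mathematical Background: The Stiefel manifold and the law of cosines

The results of this section are known, and we prove them for completeness. Throughout, $d$ is the Riemannian distance and $\operatorname{Exp}$ is the Riemannian exponential map. We consider compact connected Riemannian manifolds $(\mathcal M,g)$ with

$$\text{sectional curvature}\le 1,\qquad \text{injectivity radius}\ge\pi. \tag{H}$$

Besides the curvature formulas of Gauss and O'Neill, we use three classical theorems.

* *Klingenberg* [6, 8]. If a compact manifold has curvature at most $1$, its injectivity radius is at least $\min(\pi,\ell/2)$, where $\ell$ is the infimum of the lengths of its closed geodesics.
* *Fenchel–Borsuk* [7]. A smooth closed curve in Euclidean space has total curvature at least $2\pi$.
* *Hessian comparison* [8]. Under (H), the function $\rho=d(z,\cdot)$ satisfies $\operatorname{Hess}\rho\ge\cot\rho\,(g-d\rho^2)$ where $0<\rho<\pi$.

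**Geometry of the Stiefel manifold:** Let $n\ge2$ and $\mathrm{St}(p,n)=\{X\in\mathbf R^{n\times p}:X^TX=I_p\}$. Let $I_{n,p}$ consist of the first $p$ columns of $I_n$. If $p=n$, we work in the component containing the data.

Two metrics occur in [5]. The *embedded* metric is $\operatorname{tr}(U^TW)$ on $n\times p$ tangent matrices. The *quotient* metric is induced from $\operatorname{tr}(U^TW)$ on the orthogonal group by the submersion $Q\mapsto QI_{n,p}$. For both, left and right multiplications by orthogonal matrices are isometries, and $d(X,Y)\ge\|X-Y\|_F$. The usual *canonical* metric is half the quotient metric. It has the same geodesics, and its distances are smaller by a factor $\sqrt2$.

**Proposition 2.1** (see [15] and its references for sharper bounds). *The embedded and quotient metrics satisfy* (H).

*Proof.* By Klingenberg's theorem, it suffices to show that the curvature is at most $1$ and that closed geodesics have length at least $2\pi$.

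For the embedded metric, a geodesic has normal acceleration, so $\ddot\gamma=\gamma S$ with $S$ symmetric. Differentiating $\gamma^T\gamma=I_p$ twice gives $S=-\dot\gamma^T\dot\gamma$. Hence the second fundamental form satisfies $\|\mathrm{II}(U,U)\|=\|U^TU\|_F\le1$ for unit $U$. For orthonormal $U,W$, Gauss's formula bounds the curvature by $\langle \mathrm{II}(U,U),\mathrm{II}(W,W)\rangle\le1$. Geodesics have curvature at most $1$ as Euclidean curves, so Fenchel–Borsuk gives the length bound.

For the quotient metric, it suffices by homogeneity to work at $I_{n,p}$. Let $U\in\mathfrak{so}(n)$ be a horizontal unit vector with nonzero eigenvalues $\pm i\theta_j$, so that $\sum\theta_j^2=\frac12$. The skew-adjoint map $[U,\cdot]$ on $\mathfrak{so}(n)\cong\Lambda^2\mathbf R^n$ has its eigenvalues among $0$, $\pm i\theta_j$ and $\pm i\theta_j\pm i\theta_k$ ($j\ne k$). All have modulus at most $1$. For a horizontal unit vector $W\perp U$, O'Neill's formula therefore gives the curvature
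$$\tfrac14\|[U,W]\|^2+\tfrac34\|[U,W]^{\rm vert}\|^2\le1.$$
The unit speed geodesic $e^{tU}I_{n,p}$ is a nonconstant trigonometric sum with frequencies at most $1$, so any period is at least $2\pi$. ∎

**The law of cosines:** Assume (H). Fix a closed ball $\mathcal B$ with center $o$ and radius $0<r<\pi/2$, and put
$$h_z=\cos d(z,\cdot),\qquad \phi(s)=s/\sin s,\quad \phi(0)=1.$$
The function $\phi$ is increasing on $[0,\pi)$. Any $x,y\in\mathcal B$ satisfy $d(x,y)\le2r<\pi$. They are therefore joined by a unique minimizing geodesic $\Gamma_x^y(t)=\operatorname{Exp}_x(t\operatorname{Exp}_x^{-1}y)$, $0\le t\le1$, which depends smoothly on $x$ and $y$.

**Proposition 2.2.** *Let $x,y,z\in\mathcal B$ and $c=d(x,y)$. Then $\Gamma_x^y$ lies in $\mathcal B$, and*
$$\langle\nabla h_z(x),\operatorname{Exp}_x^{-1}y\rangle\ \ge\ \phi(c)\,\big(h_z(y)-h_z(x)\cos c\big). \tag{2.1}$$

*Proof.* On the set $\{d(z,\cdot)<\pi\}$, the function $h_z$ is smooth, and Hessian comparison gives $\operatorname{Hess}h_z\le-h_z\,g$. Let $u$ be the restriction of $h_z$ to a unit speed geodesic of length $\ell<\pi$ in this set. The derivative of $u(s)\cos(\ell-s)+u'(s)\sin(\ell-s)$ is $(u''+u)\sin(\ell-s)\le0$, so
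$$u(\ell)\le u(0)\cos\ell+u'(0)\sin\ell. \tag{2.2}$$

Every point of $\Gamma_x^y$ is within $r$ of an endpoint, and hence within $2r<\pi$ of $o$. Suppose the minimum of $h_o$ along $\Gamma_x^y$ occurs at an interior point $q$. Apply (2.2) to $h_o$ on the arc from $q$ to the nearer endpoint. Here $u'(0)=0$ and $\ell\le r$, so $\cos r\le h_o(q)\cos\ell$, and thus $h_o(q)\ge\cos r$. Hence $\Gamma_x^y$ lies in $\mathcal B$.

In particular, $\Gamma_x^y$ stays within $2r<\pi$ of $z$. Now (2.2) with $\ell=c$ gives (2.1), the case $c=0$ being trivial. ∎

## 3. Gaussian distribution on the Stiefel manifold

The Gaussian distribution $\mathcal N(\bar X,\sigma)$ of [5] has density proportional to $\exp(-d^2(X,\bar X)/2\sigma^2)$ with respect to volume. The standing assumption of [5, Section 3.2] confines it to a ball $\mathcal B$ centered at $\bar X$. Accordingly, we restrict the density to $\mathcal B$ and normalize it. The *Fréchet function* of a distribution $\mu$ is
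$$F(x)=\tfrac12\int d^2(x,y)\,\mu(dy).$$

**Proposition 3.1.** *Give $\mathrm{St}(p,n)$ the embedded or the quotient metric. Let $\mu$ be $\mathcal N(\bar X,\sigma)$ restricted to the closed ball $\mathcal B$ of radius $r<\pi/2$ about $\bar X$. If $F|_{\mathcal B}$ has a unique minimizer $m$, then $m=\bar X$.*

*Proof.* After a left multiplication, we may assume $\bar X=I_{n,p}$. Let $D$ be an $n\times n$ diagonal matrix of signs, with leading $p\times p$ block $D_p$. The isometry $X\mapsto DXD_p$ fixes $\bar X$. It therefore preserves $\mathcal B$, $\mu$ and $F$, and so it fixes $m$. Since $D$ is arbitrary, $m_{ij}=0$ for $i\ne j$, and consequently $m_{jj}=\pm1$. As $\|m-I_{n,p}\|_F\le r<2$, every sign is positive. ∎

## 4. Inductive Fréchet mean on the Stiefel manifold

**The estimator:** Given samples $X_1,X_2,\dots$, the estimator of [5] is
$$\boxed{\,M_1=X_1,\qquad M_{k+1}=\Gamma_{M_k}^{X_{k+1}}\Big(\frac1{k+1}\Big).\,} \tag{4.1}$$

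**Theorem 4.1.** *Give $\mathrm{St}(p,n)$ the embedded, quotient or canonical metric. Let $X_1,X_2,\dots$ be i.i.d. samples from $\mathcal N(\bar X,\sigma)$ restricted to the ball of radius $r<\pi/(2\sqrt2)$ about $\bar X$. Then $M_N\to\bar X$ almost surely and in mean square, and hence in probability. For the first two metrics, $r<\pi/2$ suffices.*

*Proof.* A canonical ball of radius $r$ is a quotient ball of radius $\sqrt2\,r$, and this rescaling only changes $\sigma$. So it suffices to treat the first two metrics with $r<\pi/2$. By Proposition 2.1, the next theorem applies. It shows that $M_N$ converges to the unique minimizer of $F|_{\mathcal B}$, which is $\bar X$ by Proposition 3.1. ∎

**Theorem 4.2.** *Assume* (H). *Let $X_1,X_2,\dots$ be i.i.d. with any distribution $\mu$ on a closed ball $\mathcal B$ of center $o$ and radius $0<r<\pi/2$. Then $F|_{\mathcal B}$ has a unique minimizer $m$, and*
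$$d^2(M_N,m)=O(N^{-\cos r})$$
*both in expectation and almost surely.*

Let $m$ be any minimizer of $F|_{\mathcal B}$. One exists by compactness. Put $\lambda=\cos r\in(0,1)$ and
$$V(x)=\frac{1-\cos d(x,m)}{\cos d(x,o)}=\frac{1-h_m(x)}{h_o(x)}.$$
This function is smooth on a neighborhood of $\mathcal B$. On $\mathcal B$ we have $\lambda\le h_o\le1$, so
$$V\ \ge\ 1-h_m\ \ge\ \tfrac{2}{\pi^2}\,d^2(\cdot,m). \tag{4.2}$$

**Proposition 4.1.** *For every $x\in\mathcal B$,*
$$\int\langle\nabla V(x),\operatorname{Exp}_x^{-1}y\rangle\,\mu(dy)\ \le\ -\lambda V(x).$$

*Proof.* By definition $h_m+Vh_o=1$, and hence $-h_o\nabla V=\nabla h_m+V\nabla h_o$. Let $y\in\mathcal B$, $b=d(m,y)$ and $c=d(x,y)$. Add (2.1) for $z=m$ to $V(x)$ times (2.1) for $z=o$. This gives
$$
\begin{aligned}
-h_o(x)\,\langle\nabla V(x),\operatorname{Exp}_x^{-1}y\rangle
&\ \ge\ \phi(c)(\cos b-\cos c)+\phi(c)\,h_o(y)\,V(x)\\
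&\ \ge\ \tfrac12(c^2-b^2)+\lambda V(x).
\end{aligned}
$$
The second line uses $\phi\ge1$, $h_o(y)\ge\lambda$, and
$$\phi(c)\int_b^c\sin s\,ds\ \ge\ \int_b^c\phi(s)\sin s\,ds=\tfrac12(c^2-b^2),$$
which holds for either order of $b$ and $c$ because $\phi$ is increasing.

Now integrate over $y$. The term $\frac12(c^2-b^2)$ becomes $F(x)-F(m)\ge0$. Dividing by $h_o(x)\in(0,1]$ completes the proof. ∎

*Proof of Theorem 4.2.* By Proposition 2.2, all the geodesics in (4.1) lie in $\mathcal B$. The Hessian of $V$ is bounded on $\mathcal B$, so Taylor's formula gives a constant $C\ge0$ with
$$V(\Gamma_x^y(t))\le V(x)+t\,\langle\nabla V(x),\operatorname{Exp}_x^{-1}y\rangle+Ct^2\qquad(x,y\in\mathcal B,\ 0\le t\le1).$$
Take $t=1/(k+1)$. Since $X_{k+1}$ is independent of the earlier samples, Proposition 4.1 yields
$$\mathbb E\big[V(M_{k+1})\mid X_1,\dots,X_k\big]\le(1-\lambda t)\,V(M_k)+Ct^2 .$$
Multiply by $(k+2)^\lambda=(k+1)^\lambda(1+t)^\lambda$, and use $(1+t)^\lambda(1-\lambda t)\le e^{\lambda t}e^{-\lambda t}=1$. It follows that
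$$Z_k=(k+1)^\lambda\,V(M_k)+C\sum_{j\ge k}\frac{(j+2)^\lambda}{(j+1)^2}$$
is a nonnegative supermartingale. The series converges because $\lambda<1$.

Therefore $\mathbb EZ_k\le\mathbb EZ_1<\infty$, and $Z_k$ converges almost surely to a finite limit. By (4.2), both rates follow. Finally, the sequence $M_N$ does not depend on which minimizer $m$ was chosen. It converges to each of them, so there is only one. ∎

Theorem 4.2 also covers other ways of imposing the support condition. For any distribution on $\mathcal B$ whose Fréchet mean is a point $\bar X\in\mathcal B$, it gives $M_N\to\bar X$, whether or not $\bar X$ is the center.

## 5. Comparison with the Cayley retraction

The theorem and its proof in [5] are phrased in terms of geodesics, and that is the statement proved above. For computation, [5] also denotes by $\operatorname{Exp}$ and $\operatorname{Exp}^{-1}$ a Cayley retraction and its lift. With these maps in (4.1), convergence to $\bar X$ can fail, as the following example shows.

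On $\mathrm{St}(1,3)=\mathbf S^2$, the Cayley step from $x$ toward $y$ is $(I+tW)(I-tW)^{-1}x$, where
$$W=\begin{bmatrix}0&-\beta^T\\ \beta&0\end{bmatrix},\qquad \beta(x,y)=\frac{(y_2-x_2,\ y_3-x_3)^T}{x_1+y_1}.$$
Take $\bar X=(1,1,0)^T/\sqrt2$ and $r$ small. The path from $x$ to $y$ is a rotation through an angle less than $\pi$, in a plane containing the first axis. If $x_1,y_1>0$, its first coordinate thus stays at least $\min(x_1,y_1)$. So $\beta$ remains bounded along the recursion, and a step changes the second coordinate by $2tx_1\beta_1+O(t^2)$.

Use polar coordinates $(\rho,\alpha)$ for $y$ about $\bar X$, with $\alpha$ measured from the direction $(-1,1,0)^T$, and put $\tau=\tan(\rho/2)$. Then
$$\beta_1(\bar X,y)=\frac{1-\tau^2}{1-\tau\cos\alpha}-1.$$
Its average over $\alpha$ is $\sqrt{1-\tau^2}-1$, so $\mathbb E\beta_1(\bar X,X_1)<0$. If $M_k\to\bar X$ in probability, bounded convergence gives a $\delta>0$ such that the expected second coordinate of $M_k$ drops by at least $\delta/k$ at every large $k$. This is impossible for a bounded sequence.

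Defining the Gaussian through the length of the lift does not help. In the coordinate $\beta=\beta(\bar X,y)$, the area element is $2\sqrt2\,(1-\beta_1)(1+|\beta|^2)^{-2}\,d\beta$. A density depending only on $|\beta|$ therefore again has $\mathbb E\beta_1<0$.

## 6. Conclusions

The consistency of the inductive FM estimator follows from the law of cosines, applied once with respect to a minimizer of $F$ and once with respect to the center of the ball. This gives convergence, a rate and uniqueness together. The Stiefel manifold enters only through the bounds (H), and the Gaussian distribution only through its invariance under sign changes.

## References

[1] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139 (2011).

[2] M. Arnaudon, C. Dombry, A. Phan and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Process. Appl.* 122 (2012). arXiv:1106.5106.

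[3] Y. Boukhateb, V.-E. Brunel and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.

[4] V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

[5] R. Chakraborty and B. C. Vemuri. Statistics on the (compact) Stiefel manifold: Theory and Applications. arXiv:1708.00045.

[6] J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry.* North-Holland, 1975.

[7] K. Borsuk. Sur la courbure totale des courbes fermées. *Ann. Soc. Polon. Math.* 20 (1947).

[8] P. Petersen. *Riemannian Geometry*, 3rd ed. Springer, 2016.

[9] W. Jäger and H. Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Math.* 28 (1979).

[10] W. S. Kendall. Convexity and the hemisphere. *J. London Math. Soc.* 43 (1991).

[11] S. Ohta and M. Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var. Partial Differential Equations* 54 (2015).

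[12] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

[13] S. Said and J. H. Manton. The Riemannian barycentre as a proxy for global optimisation. arXiv:1902.03885.

[14] C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

[15] J. Stoye, S. Mataigne, P.-A. Absil and R. Zimmermann. Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold. arXiv:2511.01563.

[16] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338 (2003).

[17] T. Yokota. Convex functions and barycenter on CAT(1)-spaces of small radii. *J. Math. Soc. Japan* 68 (2016).

[18] T. Yokota. Law of large numbers in CAT(1)-spaces of small radii. *Calc. Var. Partial Differential Equations* 57 (2018).
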